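# Beyond π/4: Sharp Angle Thresholds for the Rank-One Bias of Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Chistikov, Englert and Lazić (2023) showed that gradient flow from a vanishing initialisation takes a one-hidden layer ReLU network to a rank-one copy of a teacher neuron, provided every training point is within angle $\pi/4$ of the teacher. They asked what happens for angles up to $\pi/2$. Let $\omega$ be the largest angle between a training point and the line of the teacher, and let $\varphi\le\omega$ be the angle between the teacher and the label-weighted mean of the data. We prove convergence to zero loss with the same implicit bias whenever $3\omega+\varphi<\pi$. If no two positively labelled points make an obtuse angle, then $\omega+\varphi<\pi/2$ suffices. Both thresholds are sharp: beyond the first the limit can have rank two, and beyond the second the loss can stay positive at every width. We allow zero labels and make no genericity assumption on the dataset.

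## 1 Introduction

An overparameterised network can fit its training data in many ways, and the training algorithm decides which of them is obtained. For regression with ReLU networks, this choice is understood only for a few families of datasets, because identifying it usually requires following the whole trajectory from a small initialisation.

**Orthogonal and correlated inputs.** Boursier et al. (2022) carried out such an analysis for orthonormal inputs. Chistikov et al. (2023) did so for inputs that are labelled by a teacher neuron and lie within angle $\pi/4$ of it. Their main theorem says that gradient flow converges to zero loss, and that the trained networks tend to a rank-one representation of the teacher as the initialisation scale $\lambda$ tends to zero. They left open the implicit bias for angles up to $\pi/2$, the gap to the orthogonal setting, and better bounds on $\lambda$.

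**Obstacles beyond $\pi/4$.** That bound has two roles. It makes the inputs pairwise acute, so that every hidden neuron either joins one bundle or deactivates. It also keeps the bundle active on all inputs while it grows. Both properties can fail at larger angles. Neurons may align with competing directions, neurons with negative output weights may never deactivate, and the bundle may lose a training point for good.

**Our contributions.** We measure a dataset by two angles. Its *spread* $\omega$ is the largest angle between an input and the line of the teacher. Its *tilt* $\varphi$ is the angle between the teacher and $\sum_i y_ix_i$. Always $\varphi\le\omega$, and the tilt is small when the data surround the teacher evenly.

- We prove convergence to zero loss and the **rank-one implicit bias** when $3\omega+\varphi<\pi$. We also prove them when $\omega+\varphi<\pi/2$ and the positively labelled inputs are pairwise non-obtuse (Proposition 3 and Theorem 10). Both conditions become $\omega<\pi/4$ in the worst case $\varphi=\omega$. At zero tilt they become $\omega<\pi/3$ and $\omega<\pi/2$, and the second covers orthonormal inputs with positive labels. Our condition on a random initialisation fails with probability exponentially small in the width.

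- We show that **both thresholds are sharp** (Theorem 12). In particular, the question about $\pi/2$ has a negative answer in general, even for pairwise acute inputs.

- We show that the network gets polynomially close in $\lambda$ to a rank-one copy of the teacher once $\ln(1/\lambda)\ge C\sqrt\kappa$ (Theorem 9). Here $\kappa$ is the condition number of the data, and $C$ depends only on the margin in our assumptions. There is **no further dependence on the sample size $n$**, the dimension or the width. The bound of Chistikov et al. (2023) requires $\ln(1/\lambda)\ge108\,\kappa\,n\ln n$.

- For pairwise acute inputs, we obtain the **exact order** $\Theta(\lambda)$ of the final distance from the rank-one copies of the teacher (Theorem 11).

The scale below which the loss converges exactly to zero is explicit for positively labelled inputs that are linearly independent or pairwise acute. In the other cases we prove only that such a scale exists. The appendix contains further related work and all proofs.

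## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\bar v=v/\|v\|$. For $r\in\mathbb R^n$ let $\|r\|_n^2=\frac1n\sum_ir_i^2$, and for a positive semidefinite $H$ let $\|v\|_H^2=v^\top Hv$. Time is a superscript, which we often omit.

**Network and initialisation.** The network with parameters $\theta=(a_j,w_j)_{j\in[m]}$ computes
$$h_\theta(x)=\sum_{j=1}^ma_j\sigma(w_j^\top x),\qquad\sigma(u)=\max\{u,0\}.$$
It starts from $w_j^0=\lambda z_j$ and $a_j^0=s_j\|w_j^0\|$, where $z_j\in\mathbb R^d\setminus\{0\}$ and $s_j\in\{\pm1\}$. A neuron is *positive* or *negative* according to $s_j$. Its *mass* is $a_j^2$, and $M=\sum_ja_j^2$.

**Neuron-labelled inputs.** The labels are $y_i=\sigma(v^{*\top}x_i)$ for $i\in[n]$. No input is orthogonal to the teacher $v^*$, and $I_*=\{i:y_i>0\}$ is non-empty. By rescaling the data, the parameters and time, we arrange that
$$\|v^*\|=1,\qquad\tfrac1n\textstyle\sum_{i=1}^nx_ix_i^\top\preceq\mathrm{Id},\qquad\sum_{j=1}^m\|z_j\|^2=1 .$$
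Put $\tilde x_i=\operatorname{sgn}(v^{*\top}x_i)\,\bar x_i$. The activation cone of the teacher is
$$K=\{w:w^\top\tilde x_i>0\text{ for all }i\}.$$

Let $V$ be the span of $\{x_i:i\in I_*\}$, and let $P$ be the orthogonal projection onto $V$. For $I\subseteq I_*$ define
$$H=\tfrac1n\sum_{i\in I_*}x_ix_i^\top,\qquad\gamma_I=\tfrac1n\sum_{i\in I}y_ix_i,\qquad\gamma=\gamma_{I_*}=Hv^*,\qquad\Gamma=\|\gamma\|\le1 .$$
Let $\kappa\ge1$ be the reciprocal of the least positive eigenvalue of $H$. The spread and the tilt are
$$\omega=\max_i\angle(v^*,\tilde x_i)<\pi/2,\qquad\varphi=\angle(v^*,\gamma).$$
The cone of half-angle $\omega$ around $v^*$ is convex, so $\varphi\le\omega$. Finally, let
$$I_+(w)=\{i\in I_*:w^\top x_i>0\},\qquad G(w)=\tfrac1n\textstyle\sum_iy_i\sigma(w^\top x_i)=w^\top\gamma_{I_+(w)} .$$

**Gradient flow.** The residuals are $r_i=y_i-h_\theta(x_i)$ and the loss is $L=\frac12\|r\|_n^2$. A gradient flow is any locally absolutely continuous solution of $\dot\theta\in-\partial L(\theta)$, where $\partial$ is the Clarke subdifferential. Solutions need not be unique, and our results cover all of them unless stated otherwise.

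**Basic observations.** We use the following standard facts.

**Proposition 1.** *For almost all $t$ there are $\varsigma_{ij}\in\partial\sigma(w_j^\top x_i)$ such that, with $g_j=\frac1n\sum_i\varsigma_{ij}r_ix_i$ and $p_j=\frac1n\sum_i\varsigma_{ij}y_ix_i$:*

1. *$\dot w_j=a_jg_j$, $\dot a_j=w_j^\top g_j$, $a_j=s_j\|w_j\|\ne0$, and $\dot L=-\|\dot\theta\|^2$;*
2. *$\frac{d}{dt}\ln|a_j|=s_j\bar w_j^\top g_j$ and $\frac d{dt}\bar w_j=s_j(g_j-\bar w_j\bar w_j^\top g_j)$;*
3. *$\|g_j\|\le\|r\|_n$, $\|g_j-p_j\|\le M$, and $\bar w_j^\top p_j=G(\bar w_j)\ge0$.*

All neurons in $K$ have $p_j=\gamma$ and share the vector $g_j=g:=\frac1n\sum_{i\in I_*}r_ix_i\in V$. Differentiating shows that, while two positive neurons are in $K$,
$$a_ja_k-w_j^\top w_k=\tfrac12a_ja_k\|\bar w_j-\bar w_k\|^2\quad\text{is constant.}\tag{1}$$
This is the conservation law of linear networks (Arora et al., 2018; Du et al., 2018).

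The next lemma is a consequence of the Łojasiewicz inequality.

**Lemma 2.** *For every dataset, width and $R>0$ there are $C',\vartheta>0$ with the following property. If $\|\theta^T\|\le R$ and $L(\theta^T)\le1/C'$, then the flow converges to a point of zero loss within distance $C'L(\theta^T)^\vartheta$ of $\theta^T$.*

## 3 Assumptions

Our assumptions involve a margin $\delta\in(0,1]$. Except in Appendix G, the letters $C$ and $c$ denote positive constants that depend only on $\delta$ and may change between occurrences.

**Assumption 1.**

1. $v^*\in V$, $\Gamma\ge\delta$, and $\cos(\omega+\varphi)\ge\delta$.
2. $\|\gamma_I\|^2+\delta\|\gamma-\gamma_I\|^2\le\Gamma^2$ for all $I\subseteq I_*$.

If all labels are positive, we can always achieve $v^*\in V$ by replacing $v^*$ with $Pv^*$ and rescaling, which increases neither angle. Part 2 holds for some $\delta$ exactly when $\gamma$ is longer than each of its proper partial sums.

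**Proposition 3.** *Suppose $v^*\in V$. Then Assumption 1 holds in each of the following cases.*

- **(A)** *$3\omega+\varphi<\pi$. One can take $\delta=\min\{\Gamma,\ \cos(\omega+\varphi)+\min\{0,\cos2\omega\}\}$.*
- **(B)** *$\omega+\varphi<\pi/2$, and $x_i^\top x_{i'}\ge0$ for all $i,i'\in I_*$. One can take $\delta=\min\{\Gamma,\cos(\omega+\varphi)\}$.*

If all labels are positive and we scale so that $\|H\|=1$, then $\Gamma\ge v^{*\top}Hv^*\ge\cos^2\omega$. The margin can then be chosen in terms of the two angles alone.

For an example, take the centred datasets in the experiments of Chistikov et al. (2023), which consist of $d$ samples from $\mathcal N(v^*,\frac\varrho d\mathrm{Id})$. As $d\to\infty$ with $\varrho$ fixed, the labels and pairwise inner products tend to $1$, the spread tends to $\arctan\sqrt\varrho$, and the tilt tends to $0$, all in probability. Thus (B) covers every noise level $\varrho$, whereas the $\pi/4$ condition fails for $\varrho>1$.

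We call neuron $j$ a *$\delta$-seed* if $s_j=1$ and
$$\gamma_I^\top\tilde x_i\ge\delta\qquad\text{for all }i\in[n]\text{ and all }I\text{ with }I_+(z_j)\subseteq I\subseteq I_* .$$

**Assumption 2.** The sum of $\|z_j\|^2$ over the $\delta$-seeds is at least $\delta$.

Since $\delta$ may be decreased, a single seed is enough for the qualitative results. For pairwise acute inputs with positive labels, every positive neuron that is active on some input is a seed. The existence of such a neuron is also assumed by Chistikov et al. (2023). In general, seeds have a probability that is bounded below in terms of $\delta$ alone.

**Proposition 4.** *Under Assumption 1, let $\bar z_j$ be uniform on the sphere and $s_j$ an independent uniform sign. Then $j$ is a $(\delta^2/2)$-seed with probability at least $p(\delta)=\frac18(\delta^2/2)^{2/\delta^2}$.*

So $m$ independent neurons include a seed with probability at least $1-(1-p(\delta))^m$. If the $z_j$ have equal lengths, Chernoff's bound gives Assumption 2 with margin $p(\delta)/2$, with probability at least $1-e^{-mp(\delta)/8}$.

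Following Chistikov et al. (2023), we attach to each positive neuron a *yardstick* trajectory
$$\dot\alpha_j\in\|\alpha_j\|\,\partial G(\alpha_j),\qquad\alpha_j^0=z_j .\tag{2}$$
We call $z_j$ *regular* if (2) has exactly one solution. Regularity is used only to identify how the limiting mass is shared among the neurons.

**Proposition 5.** *Every vector outside a finite union of proper subspaces is regular.*

Our last assumption concerns the scale. The constants $c_0,C_0>0$ in it depend only on $\delta$ and are fixed in Appendix E.

**Assumption 3.** $\lambda\le\exp(-C_0\sqrt\kappa)$. We write $\varepsilon=\lambda^{c_0}$.

## 4 First phase: alignment or slower growth

Some neurons may never align with $\gamma$ and never deactivate. We do not follow their directions. It is enough that they grow more slowly than the seeds.

**Lemma 6.** *Under Assumption 1, every unit vector $w$ satisfies $G(w)\le\Gamma(1-\frac\delta4\|w-\bar\gamma\|^2)$. If $w\notin K$, then $G(w)\le\Gamma(1-\delta^3/4)$.*

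Let $T_1=\ln(\varepsilon/\lambda)/\Gamma$ and $b=\delta^3/9$. The *bundle* $A$ is the set of positive neurons that are in $K$ at time $T_1/2$. Let $N=(\sum_{j\in A}(a_j^{T_1})^2)^{1/2}$, and fix a $\delta$-seed $k$.

**Lemma 7.** *Under Assumptions 1–3:*

1. *$M^t\le2\lambda^2e^{2\Gamma t}\le2\varepsilon^2$ on $[0,T_1]$, and $\int_0^{T_1}M\,dt\le C\varepsilon^2$.*
2. *The bundle contains all $\delta$-seeds and stays in $K$ on $[T_1/2,T_1]$. Also $c\varepsilon\le N\le2\varepsilon$.*
3. *At time $T_1$,*
$$\angle(w_k,\gamma)\le C\varepsilon^2,\quad\|\bar w_k-P\bar w_k\|\le\lambda^b,\quad\max_{j\in A}\|\bar w_j-\bar w_k\|\le\lambda^b,\quad\sum_{j\notin A}a_j^2\le\lambda^{2b}.$$

## 5 Second phase: growth along a monotone curve

A network consisting of one positive neuron $w\in K$ obeys $\dot w=\|w\|H(v^*-\|w\|w)$. In the clock $d\tau=\|w\|\,dt$, the origin is no longer an equilibrium, so we can start there:
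$$u'=H(v^*-\|u\|u),\qquad u(0)=0 .\tag{3}$$
Write $\rho=\|u\|$ and $\Delta=v^*-\rho u$. Eigen-coordinates of the predictor $\rho u$ can overshoot their targets. The key to our results is that its angle to the teacher nevertheless never increases.

**Lemma 8.** *If $v^*\in V$, then (3) has a unique global solution, which lies in $V$. For all $\tau>0$:*

1. *$\rho'>0$, $\|u-\tau\gamma\|\le\tau^3/3$, and $\frac23\Gamma\min\{\tau,\sqrt\Gamma\}\le\rho<1$;*
2. *$\angle(u,v^*)$ is non-increasing and at most $\varphi$;*
3. *$\|\Delta\|'\le-\rho\|\Delta\|_H/\sqrt\kappa\le-\rho\|\Delta\|/\kappa$.*

By part 2, $\angle(u,\tilde x_i)\le\omega+\varphi$, so the curve stays inside $K$. Equation (3) is also non-expansive in a suitable norm, so deviations from it accumulate only additively. This lets us track the bundle until it is close to the set of balanced rank-one copies of the teacher,
$$\Theta_{v^*}=\Bigl\{(q_j,\,q_jv^*)_{j\in[m]}\ :\ q_j\ge0,\ \textstyle\sum_jq_j^2=1\Bigr\}.$$

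**Theorem 9.** *Under Assumptions 1–3, there is a time $T_2\le C\kappa\ln(1/\lambda)$ such that $\operatorname{dist}(\theta^{T_2},\Theta_{v^*})\le C\lambda^{c_0}$, and $L(\theta^t)\le C\lambda^{2c_0}$ for all $t\ge T_2$.*

## 6 Implicit bias of gradient flow

Our main result applies in particular in cases (A) and (B).

**Theorem 10.** *Under Assumptions 1 and 2, there are $\lambda_0,c'>0$ such that, for all $\lambda\le\lambda_0$, every gradient flow converges to a point $\theta_\lambda^\infty$ with*
$$L(\theta^\infty_\lambda)=0\qquad\text{and}\qquad\operatorname{dist}(\theta_\lambda^\infty,\Theta_{v^*})\le\lambda^{c'} .$$
*If $z_j$ is regular for every positive neuron, then $\lim_{\lambda\to0^+}\theta_\lambda^\infty$ exists and belongs to $\Theta_{v^*}$. Its weights $q_j$ are zero for negative neurons, and are proportional to $\lim_{t\to\infty}e^{-\Gamma t}\|\alpha_j^t\|$ for positive ones.*

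The hypotheses of Chistikov et al. (2023) on the dataset and on the $z_j$ imply (A), (B), the existence of a seed, and regularity. Theorem 10 does not need their conditions on the spectrum of the data, nor their convention that deactivated neurons stay deactivated.

We can say more for two classes of datasets. Call a dataset *acute* if all labels and all products $x_i^\top x_{i'}$ are positive. For such a dataset let
$$\beta=\min\Bigl\{\min_{i,i'}\gamma_{\{i'\}}^\top\bar x_i,\ \min_{j:\,s_j=-1}\angle(z_j,\gamma)\Bigr\}.$$
Call a flow *standard* if it follows the convention just mentioned: a neuron is constant from any time at which it is active on no input.

**Theorem 11.** *Under Assumptions 1–3, suppose that either*

- **(a)** *the labels are positive and the inputs are linearly independent, or*
- **(b)** *the dataset is acute, the flow is standard, $\beta>0$, and $\lambda\le e^{-C/\beta}$ for a large enough $C$.*

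*Then $L(\theta^{T_2+t})\le C\lambda^{2c_0}e^{-t/(2\kappa)}$ for all $t\ge0$, and the flow converges to a point within $\lambda^{c_0/2}$ of $\Theta_{v^*}$. In case (b), its distance from $\Theta_{v^*}$ is at most $Ce^{9/\beta}\lambda$, and at least $e^{-18/\beta}\|z_j\|\lambda$ for each negative neuron $j$.*

## 7 Sharpness of the thresholds

Apart from the cases of equality, no weaker pair of bounds on the spread and the tilt can replace (A) or (B).

**Theorem 12.** *Let $0<\varphi_0\le\omega_0<\pi/2$. Draw the neurons independently as in Proposition 4.*

1. *If $3\omega_0+\varphi_0>\pi$, there is a dataset with $n=d=2$, positive labels, $\omega<\omega_0$ and $\varphi<\varphi_0$, for which the following holds with probability at least $1-2(7/8)^m$. For all small $\lambda$, every flow converges to a point $\theta^\infty_\lambda$ of zero loss. Every limit point of $\theta_\lambda^\infty$ as $\lambda\to0$ has a hidden layer of rank two, and has a larger norm than the networks in $\Theta_{v^*}$.*

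2. *If $\omega_0+\varphi_0>\pi/2$, there are an acute dataset with $n=d=3$, $\omega<\omega_0$ and $\varphi<\varphi_0$, and a number $L_*>0$, for which the following holds almost surely at every width. For all small $\lambda$, every standard flow has $L(\theta^t)\ge L_*$ at all times.*

In part 1, the selected interpolator minimises neither the rank nor the norm. Taking $\varphi_0=\omega_0$ in either part shows that $\pi/4$ is the best possible bound on the spread alone.

## 8 Conclusion

The rank-one bias extends well beyond $\pi/4$ when the data are not strongly tilted. Two different mechanisms limit it. A proper subset of the data can attract neurons that grow faster than the bundle, which gives the threshold $3\omega+\varphi=\pi$. The growing bundle can also drop a training point, which gives the threshold $\omega+\varphi=\pi/2$.

We have not decided the cases of equality. We also do not know whether Assumption 3 always suffices for the loss to converge exactly to zero, or whether its dependence on $\kappa$ is necessary.

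## A Related work

**Early alignment.** The role of $G$ near the origin goes back to Maennel et al. (2018). Quantitative accounts include Min et al. (2024) and Boursier and Flammarion (2025). Lemma 6 lets us avoid classifying the critical directions of $G$.

**Leaving the origin.** Comparing the flow with a limiting trajectory, often that of a narrower network, is an established method (Lyu et al., 2021; Jacot et al., 2021; Kumar and Haupt, 2025). The change of clock in (3) is akin to the time warping of Azulay et al. (2021). Chistikov et al. (2023) found that the eigen-coordinates overshoot in order, and that the predictor grows inside the ball with diameter $[0,v^*]$. We rederive the versions of these facts that we need. To our knowledge, the monotonicity of the angle is new.

**Other datasets.** Dana et al. (2025) prove convergence for weakly interacting inputs. Town et al. (2026) analyse orthonormal inputs at widths where typically no neuron starts active on all of them. There the neurons grow one at a time and the rank increases, so a condition like Assumption 2 is needed. For Gaussian inputs, Xu and Du (2023) treat a ReLU teacher with a fixed output layer, and Tinaz et al. (2026) and Tsikouras et al. (2026) treat linear teachers. The last of these also identifies how the initialisation divides the mass among the neurons. Boursier and Flammarion (2024) study a linear data model with many samples.

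**Negative results.** Timor et al. (2023) show that rank minimisation can fail with several outputs. Lee et al. (2022) give examples in which a single neuron deactivates on a training point. Boursier and Flammarion (2025) prove convergence to a positive loss at every width, for labels that no single neuron fits. In Theorem 12, there is one output and the labels come from one neuron.

## B Proofs for the preliminaries

*Proof of Proposition 1.* The first three identities in part 1 are Proposition 1 of Chistikov et al. (2023), whose proof holds for any dataset. The identity $\dot L=-\|\dot\theta\|^2$ holds along the subgradient flow of every locally Lipschitz semialgebraic function (Davis et al., 2020, Lemma 5.2 and Theorem 5.8). Part 2 follows from part 1.

Our normalisation gives $\|\frac1n\sum_if_ix_i\|\le\|f\|_n$ and $\|(w^\top x_i)_i\|_n\le\|w\|$. Hence $\|(h_\theta(x_i))_i\|_n\le M$, and part 3 follows. ∎

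*Proof of Lemma 2.* The loss is locally Lipschitz and semialgebraic. By Bolte et al. (2007, Theorem 11 and Corollary 12 of the arXiv version), there are $\mu>0$ and $\vartheta\in(0,1)$ such that every Clarke subgradient has norm at least $\mu L^{1-\vartheta}$ wherever $\|\theta\|\le R+1$ and $0<L<\mu$. In that region,
$$\tfrac d{dt}L^\vartheta=-\vartheta L^{\vartheta-1}\|\dot\theta\|^2\le-\vartheta\mu\|\dot\theta\| .$$
If the loss reaches zero, the flow stops. So the path after $T$ has length at most $L(\theta^T)^\vartheta/(\vartheta\mu)$ while it is in the ball. For large $C'$ this is less than $1$, so the flow never leaves the ball and converges. Finally, $\dot L\le-\mu^2L^{2-2\vartheta}$ forces $L\to0$. ∎

## C Proofs for the assumptions

*Proof of Proposition 3.* Let $p=\gamma_I$ and $q=\gamma-p$. In case (B) we have $p^\top q\ge0$, so $\|p\|^2+\|q\|^2\le\Gamma^2$.

In case (A), $2(\omega+\varphi)\le3\omega+\varphi<\pi$ and $\omega+\varphi<\pi-2\omega$, so the stated $\delta$ is positive. We may assume that $p,q\ne0$. Both are within angle $\omega$ of $v^*$.

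We claim that $\|p\|,\|q\|\le\Gamma$. This is clear if they are parallel. Otherwise, the triangle with vertices $0,p,\gamma$ has angle at least $\pi-2\omega$ at $p$, and its other angles are at most $\omega+\varphi$. Its longest side is therefore the one opposite $p$, which proves the claim. Hence
$$\Gamma^2-\|p\|^2=q^\top\gamma+q^\top p\ge\|q\|\,\Gamma\bigl(\cos(\omega+\varphi)+\min\{0,\cos2\omega\}\bigr)\ge\delta\|q\|^2 .\qquad∎$$

*Proof of Proposition 4.* Let $D(z)=\frac1n\sum_{i\in I_*\setminus I_+(z)}y_i\|x_i\|$, and let $\mathcal Z=\{z:D(z)\le\Gamma\delta/2\}$. If $z\in\mathcal Z$ and $I\supseteq I_+(z)$, then
$$\gamma_I^\top\tilde x_i\ge\gamma^\top\tilde x_i-D(z)\ge\Gamma\delta/2\ge\delta^2/2 .$$
Since $\mathcal Z$ is a cone, it suffices to bound its standard Gaussian measure from below.

Let $\mathbb P_R=\mathcal N(Rv^*,\mathrm{Id})$, where $R^2=2\delta^{-2}\ln(2/\delta^2)$. For $i\in I_*$ we have $v^{*\top}\bar x_i\ge\delta$, so
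$$\mathbb P_R(z^\top x_i\le0)\le\tfrac12e^{-R^2\delta^2/2}=\delta^2/4 .$$
Also $\frac1n\sum_iy_i\|x_i\|\le v^{*\top}\gamma/\delta\le\Gamma/\delta$. Thus $D$ has mean at most $\Gamma\delta/4$ under $\mathbb P_R$, and Markov's inequality gives $\mathbb P_R(\mathcal Z)\ge1/2$.

The density $d\mathbb P_R/d\mathbb P_0$ has second moment $e^{R^2}$ under $\mathbb P_0$. By Cauchy–Schwarz, $\mathbb P_0(\mathcal Z)\ge e^{-R^2}/4$. The sign contributes a further factor of $1/2$. ∎

*Proof of Proposition 5.* We adapt the dimension count of Chistikov et al. (2023). Along (2), the norm is non-decreasing and grows at most exponentially. A change of time therefore reduces (2) to $\alpha'\in\partial G(\alpha)$. Merge parallel terms of $G$, so that the hyperplanes $x_i^\perp$ for $i\in I_*$ are distinct, and start outside all of them.

The path is straight, with some velocity $\gamma_I$, until it meets a hyperplane. Suppose it meets only $x_i^\perp$.

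- If $i\notin I$, then $\gamma_I^\top x_i>0$. The admissible velocities nearby are $\gamma_I+\varsigma\gamma_{\{i\}}$ with $\varsigma\in[0,1]$.
- If $i\in I$, then $\gamma_I^\top x_i<0$. The admissible velocities nearby are $\gamma_I-\varsigma\gamma_{\{i\}}$ with $\varsigma\in[0,1]$.

In both cases all these velocities point strictly across the hyperplane. The path therefore continues uniquely, with a strictly larger speed. No set $I$ can recur, so there are finitely many possible sequences of such crossings. The solution is unique unless one of these sequences ends on two hyperplanes at once.

For a fixed sequence, the last meeting point is a linear function of the starting point. It is the composition of the projections onto successive hyperplanes along successive velocities. Each velocity is transversal to the hyperplanes at both ends of its segment, so this function maps onto the last hyperplane. The preimage of its intersection with another hyperplane is thus a proper subspace. ∎

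## D Proofs for the first phase

*Proof of Lemma 6.* Let $p=\gamma_{I_+(w)}$. By Assumption 1,
$$\|\Gamma w-p\|^2=\Gamma^2-2\Gamma G(w)+\|p\|^2\le2\Gamma(\Gamma-G(w))-\delta\|p-\gamma\|^2 .$$
Therefore
$$2\Gamma(\Gamma-G(w))\ge\delta\bigl(\|\Gamma w-p\|^2+\|p-\gamma\|^2\bigr)\ge\tfrac\delta2\Gamma^2\|w-\bar\gamma\|^2 .$$
If $w\notin K$, then $w^\top\tilde x_i\le0$ for some $i$. Since $\bar\gamma^\top\tilde x_i\ge\delta$, we get $\|w-\bar\gamma\|\ge\delta$. ∎

The next three lemmas do not use Assumptions 1–3. Write $\xi_j=\angle(w_j,\gamma)$, which is less than $\pi/2$ when $w_j\in K$.

**Lemma 13.** *Suppose that $M<\min_i\gamma^\top\tilde x_i$ on $[t_0,t_1]$, and that the positive neuron $j$ is in $K$ at $t_0$. Then it stays in $K$ on this interval, and*
$$\dot\xi_j\le-\Gamma\xi_j/2+M,\qquad\tfrac d{dt}\ln a_j\ge\Gamma-\xi_j-M .$$
*Consequently, for $t\in[t_0,t_1]$,*
$$\xi_j^t\le2e^{-\Gamma(t-t_0)/2}+\int_{t_0}^tM,\qquad\ln\frac{a_j^{t_1}}{a_j^t}\ge\Gamma(t_1-t)-\frac2\Gamma\xi_j^t-\frac3\Gamma\int_t^{t_1}M .\tag{4}$$

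*Proof.* In $K$ we have $\|g_j-\gamma\|\le M$, so every $w_j^\top\tilde x_i$ increases and the neuron cannot leave. Proposition 1 gives $\dot\xi_j\le-\Gamma\sin\xi_j+M$ and $\frac d{dt}\ln a_j\ge\Gamma\cos\xi_j-M$. These imply the two differential inequalities, and integration gives (4). ∎

**Lemma 14.** *If $j$ is a $\mu$-seed for some $\mu>0$, and $M\le\mu/4$ on $[0,3/\mu]$, then $w_j^{3/\mu}\in K$.*

*Proof.* While $I_+(w_j)\supseteq I_+(z_j)$, the vector $p_j$ is a convex combination of vectors $\gamma_I$ with $I\supseteq I_+(z_j)$. So $g_j^\top\tilde x_i\ge\mu-M>0$ for all $i$. Every $w_j^\top\tilde x_i$ then increases strictly, and the inclusion persists.

Since $\bar w_j^\top g_j\ge-M$, whenever $w_j^\top\tilde x_i\le0$ we have
$$s_j\tfrac d{dt}\bar w_j^\top\tilde x_i=g_j^\top\tilde x_i-(\bar w_j^\top g_j)(\bar w_j^\top\tilde x_i)\ge\mu-2M\ge\mu/2 .\tag{5}$$
This can last for time at most $2/\mu$. ∎

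Let $J_+$ be the set of positive neurons with $I_+(z_j)\ne\emptyset$.

**Lemma 15.** *Consider a standard flow on an acute dataset with $\beta>0$. Let $T_0=9/(\Gamma\beta)$, and suppose that $M\le\Gamma\beta/4$ on $[0,T_0]$. At time $T_0$, the neurons in $J_+$ are in $K$. All other neurons are inactive and constant from then on.*

*Proof.* Neurons in $J_+$ are $\beta$-seeds, so Lemmas 14 and 13 apply to them. The other positive neurons never move.

Let $j$ be negative. While it is active on some input, $g_j^\top\bar x_i\ge\beta-M$ for all $i$, so every $w_j^\top x_i$ decreases. It can thus be in $K$ only during an initial interval. There $\xi_j^0\ge\beta$, and
$$\dot\xi_j\ge\Gamma\sin\xi_j-M\ge\Gamma\beta/4 .$$
So by time $2\pi/(\Gamma\beta)$ we have $w_j^\top x_i\le0$ for some $i$. From then on, (5) holds with $\mu=\beta$ for as long as the neuron is active on some input. Since $\bar w_j^\top\bar x_i\ge-1$, it deactivates within a further time $2/\beta$. ∎

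In the rest of this appendix and in Appendix E, the constants $C,c$ do not depend on $c_0$ or $C_0$. We require $c_0\le b/4$ and fix its value later. We then take $C_0$ so large that $\sqrt\kappa\le\ln(1/\varepsilon)$ and that $\varepsilon$ is sufficiently small in terms of $\delta$. Note that $e^{-\Gamma T_1}=\lambda/\varepsilon\le\lambda^{1/2}$.

*Proof of Lemma 7.* By Lemma 6, $\frac d{dt}\ln|a_j|\le\Gamma+M$ for every $j$. While the first bound in part 1 holds, $\int_0^tM\le\varepsilon^2/\Gamma$, and so
$$(a_j^t)^2\le\lambda^2\|z_j\|^2e^{2\Gamma t}e^{2\varepsilon^2/\Gamma}<2\lambda^2\|z_j\|^2e^{2\Gamma t}.$$
Summing over $j$ and using continuity proves part 1.

By Lemmas 14 and 13, every $\delta$-seed is in $K$ from time $3/\delta\le T_1/2$ until $T_1$. Likewise, the bundle stays in $K$ on $[T_1/2,T_1]$. Positive neurons always satisfy $\frac d{dt}\ln a_j\ge-M$. Together with (4), this shows that every $\delta$-seed $j$ has
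$$c\le\frac{a_j^t}{\lambda\|z_j\|e^{\Gamma t}}\le2\qquad\text{for }t\in[0,T_1].\tag{6}$$
Part 2 now follows from Assumption 2.

We check the four bounds of part 3 in order. First, (4) gives $\xi_k^{T_1}\le C\lambda^{1/4}+C\varepsilon^2\le C\varepsilon^2$.

Second, $w_k-Pw_k$ is constant after time $3/\delta$. By (6), $\|\bar w_k-P\bar w_k\|\le Ce^{-\Gamma T_1}\le\lambda^b$ at time $T_1$.

Third, for $j\in A$ we have $a_j^{T_1}\ge a_j^{T_1/2}/2$. By (1) and (6),
$$\|\bar w_j^{T_1}-\bar w_k^{T_1}\|^2\le4\,\frac{a_j^{T_1/2}a_k^{T_1/2}}{a_j^{T_1}a_k^{T_1}}\le Ce^{-\Gamma T_1/2}\le C\lambda^{1/4}\le\lambda^{2b}.$$

Finally, by Lemma 13, a positive neuron outside $A$ is outside $K$ throughout $[0,T_1/2]$. On that interval, Lemma 6 bounds its logarithmic growth rate by $\Gamma(1-\delta^3/4)+M$. For a negative neuron the rate is at most $M$. Hence
$$\sum_{j\notin A}(a_j^{T_1})^2\le2\varepsilon^2(\lambda/\varepsilon)^{\delta^3/4}\le2\lambda^{\delta^3/4}\le\lambda^{2b}.\qquad∎$$

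## E Proofs for the second phase

*Proof of Lemma 8.* The vector field in (3) is $C^1$ and takes values in $V$. The coercive function $\|u\|^3/3-v^{*\top}u$ has derivative $-\|\Delta\|_H^2\le0$ along the solution. So the solution is unique, global and $C^2$. It cannot reach an equilibrium in finite time, so $u'\ne0$ and $\Delta\neq0$.

*Coordinates.* Choose an orthonormal eigenbasis of $H$ on $V$, with eigenvalues $\eta_l>0$, in which $v^*$ has coordinates $\nu_l$. For every real $\eta>0$ define the following functions of $\tau$:
$$\Lambda=\int_0^\tau\rho,\qquad J_\eta=\int_0^\tau e^{\eta\Lambda},\qquad f_\eta=\eta e^{-\eta\Lambda}J_\eta,\qquad\psi_\eta=\rho f_\eta .$$
Then $f_\eta(0)=0$ and $f_\eta'=\eta(1-\psi_\eta)$. Abbreviating the subscript $\eta_l$ to $l$, we obtain
$$u_l=\nu_lf_l,\qquad\Delta_l=\nu_l(1-\psi_l).$$
In particular $\rho>0$ for $\tau>0$. Also $\rho'\to\Gamma>0$ as $\tau\to0^+$.

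Put $Z_\eta=e^{\eta\Lambda}(1-\psi_\eta)$. Differentiation gives $Z_\eta'=-\rho'\eta J_\eta$. Hence
$$Z_\eta=1-\eta\int_0^\tau\rho'J_\eta,\qquad R_\eta:=\frac{f_\eta'}{f_\eta}=\frac{Z_\eta}{J_\eta}.\tag{7}$$

*A single sign change.* Fix $\tau>0$ such that $\rho'>0$ on $(0,\tau)$. The function $J_\eta$ increases with $\eta$. So by (7), $Z_\eta$ decreases strictly in $\eta$ from $1$ to $-\infty$, and has a unique zero $\eta_*$. This has two consequences.

- **(P1)** $\psi_\eta=1-e^{-\eta\Lambda}Z_\eta$ increases strictly from $0$ to $1$ on $(0,\eta_*]$, and exceeds $1$ for $\eta>\eta_*$.
- **(P2)** $R_\eta$ decreases strictly to $0$ on $(0,\eta_*]$, and is negative for $\eta>\eta_*$.

In particular, $(\eta_*-\eta_l)(1-\psi_l)\ge0$ for all $l$. Summing with the weights $\nu_l^2f_l$ and $\nu_l^2\eta_lf_l$ respectively gives
$$\eta_*\,u^\top\Delta\ge u^\top u',\qquad\eta_*\,u^\top u'\ge u^\top Hu' .\tag{8}$$

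*The norm increases.* Suppose that $u^\top u'=\rho\rho'$ has a first positive zero. At that zero, $u''=-\rho Hu'$, and (8) gives $u^\top Hu'\le0$. Therefore
$$(u^\top u')'=\|u'\|^2-\rho\,u^\top Hu'>0 .$$
This is impossible for a function that is positive just before its zero. So $\rho'>0$ always, and (P1), (P2) and (8) hold for every $\tau>0$. By (8), $u^\top\Delta>0$. That is, $\rho^3<u^\top v^*\le\rho$, and so $\rho<1$.

*The angle does not increase.* Let $\mu=u^\top v^*/\rho^3>1$. Then
$$\sum_l\nu_l^2f_l(1-\mu\psi_l)=u^\top v^*-\mu\rho^3=0,$$
and
$$\rho\,(\bar u^\top v^*)'=(v^*-\mu\rho u)^\top u'=\sum_l\nu_l^2f_l(1-\mu\psi_l)R_l .$$
By (P1), there is $\hat\eta<\eta_*$ with $\psi_{\hat\eta}=1/\mu$. By (P1) and (P2), both $1-\mu\psi_\eta$ and $R_\eta-R_{\hat\eta}$ have the sign of $\hat\eta-\eta$. Subtracting $R_{\hat\eta}$ times the first identity from the second yields
$$\rho\,(\bar u^\top v^*)'=\sum_l\nu_l^2f_l(1-\mu\psi_l)(R_l-R_{\hat\eta})\ge0 .$$
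Since $\bar u\to\bar\gamma$ as $\tau\to0^+$, part 2 follows.

*Rates.* We have $\Delta'=-\rho'u-\rho H\Delta$ and $u^\top\Delta>0$, so $\|\Delta\|\,\|\Delta\|'\le-\rho\|\Delta\|_H^2$. Since $\Delta\in V$, we also have $\|\Delta\|_H\ge\|\Delta\|/\sqrt\kappa$. This proves part 3.

It follows that $\|u'\|\le\|\Delta\|\le1$, so $\rho\le\tau$ and $\|u-\tau\gamma\|\le\int_0^\tau\rho^2\le\tau^3/3$. For $\tau\le\sqrt\Gamma$ this gives $\rho\ge\frac23\Gamma\tau$. Monotonicity of $\rho$ completes part 1. ∎

**Lemma 16.** *Suppose that $v^*\in V$, and that $w(\tau)\in V$ satisfies $w'=H(v^*-\|w\|w)+f$ for $\tau\ge\tau_1$, where $f(\tau)\in V$. Then*
$$\|w(\tau)-u(\tau)\|\le\sqrt\kappa\Bigl(\|w(\tau_1)-u(\tau_1)\|+\int_{\tau_1}^\tau\|f\|\Bigr).$$

*Proof.* The map $w\mapsto\|w\|w$ is the gradient of a convex function, so $(w-u)^\top(\|w\|w-\|u\|u)\ge0$. With $H^{-1}$ the inverse on $V$, it follows that $\|w-u\|_{H^{-1}}'\le\|f\|_{H^{-1}}$. Now integrate, and use $\|v\|\le\|v\|_{H^{-1}}\le\sqrt\kappa\|v\|$ for $v\in V$. ∎

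*Proof of Theorem 9.* We rescale the bundle, compare it with $u$ up to a stopping time, and show that the comparison lasts until $u$ is near $v^*$.

*Rescaling.* For $j\in A$, let $q_j=a_j^{T_1}/N$ and $\tilde w_j=w_j/q_j$. For $j\notin A$, let $q_j=0$. Then $\sum_jq_j^2=1$. Put
$$w=P\tilde w_k,\qquad E^t=\lambda^b\exp\int_{T_1}^t\|r\|_n .$$
While the bundle is in $K$, we have $\frac d{dt}\tilde w_j=\|\tilde w_j\|g$ for $j\in A$. Thus $\tilde w_k-w$ is constant, and
$$\tfrac d{dt}\|\tilde w_j-\tilde w_k\|\le\|r\|_n\|\tilde w_j-\tilde w_k\| .$$
Every neuron also satisfies $\frac d{dt}\ln|a_j|\le\|r\|_n$. By Lemma 7,
$$\max_{j\in A}\|\tilde w_j-w\|\le2E,\qquad\sum_{j\notin A}a_j^2\le E^2 .\tag{9}$$

*A stopping time.* Define the clock $\tau=\tau_1+\int_{T_1}^t\|\tilde w_k\|$, where $\tau_1=N/\Gamma\in[c\varepsilon,C\varepsilon]$. By Lemmas 7 and 8, both $w^{T_1}$ and $u(\tau_1)$ are within $C\varepsilon^3$ of $N\bar\gamma$. Lemma 8 also gives $\rho\ge c\min\{\tau,1\}$. By its part 3, we can choose $\tau_2$ with
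$$\|\Delta(\tau_2)\|\le\varepsilon,\qquad1\le\tau_2\le C\kappa\ln(1/\varepsilon)\le C\ln^3(1/\varepsilon).$$
Let $T_2$ be the first time after $T_1$ at which one of the following happens:

- a neuron of the bundle leaves $K$;
- $\|w-u(\tau)\|=\varepsilon^2$;
- $E=\varepsilon^3$;
- $\tau=\tau_2$.

Up to $T_2$, we have $\|\tilde w_j-u\|\le2\varepsilon^2$ for $j\in A$, and $\rho\ge c\varepsilon$. So $dt\le2\,d\tau/\rho$, and
$$T_2-T_1\le C(\ln(1/\varepsilon)+\tau_2),$$
which gives the claimed bound on $T_2$. We now exclude the first three events.

*The bundle stays in $K$.* By part 2 of Lemma 8, $u^\top\tilde x_i\ge\rho\cos(\omega+\varphi)\ge c\varepsilon>2\varepsilon^2$ for all $i$. Hence $\tilde w_j^\top\tilde x_i>0$ for all $j\in A$, including at time $T_2$.

*The bundle follows the curve.* The bundle contributes $\sum_{j\in A}q_j^2\|\tilde w_j\|\tilde w_j^\top x_i$ to the output if $i\in I_*$, and zero otherwise. By (9),
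$$r_i=\mathbf 1_{i\in I_*}(v^*-\|w\|w)^\top x_i+\tilde r_i,\qquad\|\tilde r\|_n\le C\varepsilon^3 .\tag{10}$$
Therefore $dw/d\tau=g=H(v^*-\|w\|w)+f$, with $f\in V$ and $\|f\|\le C\varepsilon^3$. By Lemma 16,
$$\|w-u\|\le C\sqrt\kappa\,\tau_2\,\varepsilon^3\le C\varepsilon^3\ln^4(1/\varepsilon)<\varepsilon^2 .$$

*The error bound stays small.* By (10), $\|r\|_n\le\|\Delta\|_H+C\varepsilon^2$. On $[\tau_1,1]$ we use $\|\Delta\|_H\le1$ and $\rho\ge c\tau$. On $[1,\tau_2]$ we use $\rho\ge c$, together with $\int\rho\|\Delta\|_H\,d\tau\le\sqrt\kappa$ from Lemma 8. This gives
$$\int_{T_1}^{T_2}\|r\|_n\,dt\le C\bigl(\ln(1/\varepsilon)+\sqrt\kappa+\varepsilon^2\tau_2\bigr)\le C_1\ln(1/\varepsilon),$$
where $C_1$ depends only on $\delta$. We now fix $c_0=b/(C_1+4)$. Then $E\le\lambda^b\varepsilon^{-C_1}=\varepsilon^4<\varepsilon^3$.

*Conclusion.* We therefore have $\tau=\tau_2$ at time $T_2$. There $1-\rho^2\le\|\Delta\|\le\varepsilon$, so $\|u-v^*\|\le\rho(1-\rho)+\|\Delta\|\le2\varepsilon$. Hence
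$$\max_{j\in A}\|\tilde w_j^{T_2}-v^*\|\le3\varepsilon,\qquad\|\theta^{T_2}-(q_j,q_jv^*)_j\|\le C\varepsilon,\qquad L(\theta^{T_2})\le C\varepsilon^2 .\tag{11}$$
The loss is non-increasing, which completes the proof. ∎

## F Proofs for the implicit bias

*Proof of Theorem 10.* For small $\lambda$, we can apply Lemma 2 at time $T_2$ with $R=2$. By (11), the flow converges to a point of zero loss, and for some $c'>0$,
$$\|\theta_\lambda^\infty-(q_j,q_jv^*)_j\|\le C\varepsilon+C'(C\varepsilon^2)^\vartheta\le\lambda^{c'} .$$

It remains to identify the limit of the weights $q_j$. Put $\ell_j^\lambda=|a_j^{T_1}|/\varepsilon=e^{-\Gamma T_1}|a_j^{T_1}|/\lambda$. By Lemma 7,
$$\sum_{j\in A}(\ell_j^\lambda)^2\ge c,\qquad\sum_{j\notin A}(\ell_j^\lambda)^2\le\lambda^{2b}/\varepsilon^2\to0 .$$
Hence $q-\ell^\lambda/\|\ell^\lambda\|\to0$, and $\ell_j^\lambda\to0$ for negative neurons.

Let $j$ be positive. By Lemma 6, $e^{-\Gamma t}\|\alpha_j^t\|$ is non-increasing, with some limit $\ell_j$. We show that $\ell_j^\lambda\to\ell_j$.

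On bounded time intervals, the paths $w_j/\lambda$ are uniformly bounded and uniformly Lipschitz, and they satisfy (2) up to an error $O(\lambda^2)$. The right-hand side of (2) is upper semicontinuous with compact convex values. For such inclusions, uniform limits of approximate solutions are solutions (Aubin and Cellina, 1984, Section 1.4). By the Arzelà–Ascoli theorem and regularity, $w_j^t/\lambda\to\alpha_j^t$ for every $t$.

For fixed $t$, the growth bound $\Gamma+M$ gives $\ell_j^\lambda\le e^{C\varepsilon^2}e^{-\Gamma t}\|w_j^t\|/\lambda$. Letting $\lambda\to0$ and then $t\to\infty$ shows that $\limsup\ell_j^\lambda\le\ell_j$.

If $\ell_j>0$, then Lemma 6 shows that $\alpha_j^{t_0}\in K$ for some $t_0$. Since $K$ is open, $w_j^{t_0}\in K$ for small $\lambda$. For fixed $t\ge t_0$, (4) gives
$$\ell_j^\lambda\ge\exp\bigl(-Ce^{-\Gamma(t-t_0)/2}-C\varepsilon^2\bigr)\,e^{-\Gamma t}\|w_j^t\|/\lambda .$$
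The same two limits show that $\liminf\ell_j^\lambda\ge\ell_j$. ∎

*Proof of Theorem 11.* In case (b), the bound on $\lambda$ ensures that $T_0\le T_1/2$ and $2\varepsilon^2\le\Gamma\beta/4$. By Lemmas 15 and 13, $A=J_+$, and the other neurons are inactive and constant from time $T_0$ on.

*Exponential convergence.* Consider the interval starting at $T_2$ on which $\|\tilde w_j-v^*\|\le\delta/2$ for all $j\in A$. There the bundle is in $K$ and has mass at least $1/4$. In both cases (a) and (b), the residuals have the form $r_i=v^\top x_i$ for some $v\in V$. Therefore
$$\|g\|^2=\|Hv\|^2\ge\|v\|_H^2/\kappa=2L/\kappa,\qquad\dot L\le-\sum_{j\in A}a_j^2\|g\|^2\le-\frac L{2\kappa}.$$
By (11), $\int\|r\|_n\,dt\le C\kappa\varepsilon\le C\varepsilon\ln^2(1/\varepsilon)$ over this interval. Since $\|\frac d{dt}\tilde w_j\|\le2\|r\|_n$, the interval never ends. Since $\|\dot\theta\|\le\|\theta\|\|r\|_n$, the flow converges to a point within $C\varepsilon\ln^2(1/\varepsilon)\le\varepsilon^{1/2}$ of $\Theta_{v^*}$.

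*The distance in case (b).* Using the limiting parameters, define
$$\hat N^2=\sum_{j\in A}a_j^2,\qquad\hat q_j=a_j/\hat N\ \ (j\in A),\qquad\hat w=\sum_{j\in A}\hat q_jw_j,$$
and let $\hat q_j=0$ for $j\notin A$. Then
$$D:=\sum_{j\in A}\|w_j-\hat q_j\hat w\|^2=\hat N^2-\|\hat w\|^2=\sum_{j,j'\in A}\hat q_j\hat q_{j'}(a_ja_{j'}-w_j^\top w_{j'}).$$
By (1), each bracket has the same value at time $T_0$. So $D\le M^{T_0}\le2e^{18/\beta}\lambda^2$.

All labels are positive, so every $g_j$ lies in $V$ at all times, and $\|\hat w-P\hat w\|\le\lambda$. Zero loss means that $\hat NP\hat w=v^*$. Hence
$$\hat N^2-\hat N^{-2}=D+\|\hat w-P\hat w\|^2\in[0,D+\lambda^2].$$
Thus $0\le\hat N-1\le\sqrt{D+\lambda^2}$ and $\|\hat w-v^*\|\le\lambda+\hat N-1$. The neurons outside $A$ have mass at most $M^{T_0}$. Together these bounds put the limit within $Ce^{9/\beta}\lambda$ of $(\hat q_j,\hat q_jv^*)_j$.

For the lower bound, a negative neuron has $\frac d{dt}\ln|a_j|\ge-2\Gamma$ until $T_0$ and is constant afterwards. So its limiting output weight is at most $-e^{-18/\beta}\|z_j\|\lambda$. All output weights in $\Theta_{v^*}$ are non-negative. ∎

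## G Proofs for the sharpness

In this appendix, $o(1)$ refers to $\lambda\to0$, and $\varepsilon$ is chosen afresh in each proof.

### Proof of Theorem 12, part 1

*The dataset.* The hypothesis implies $\omega_0>\pi/4$. Choose $\varphi$ with
$$\max\{0,\pi-3\omega_0\}<\varphi<\min\{\varphi_0,\pi/4\},$$
and take $\omega$ slightly larger than $(\pi-\varphi)/3$. Then
$$\pi/4<\omega<\min\{\omega_0,\pi/3\},\qquad\pi-2\omega<\omega+\varphi<\pi/2 .$$
Place $x_1$ and $x_2$ at angle $\omega$ on opposite sides of $v^*$. Choose their lengths so that $\gamma$ is at angle $\varphi$ from $v^*$, on the side of $x_1$. Then $x_1^\top x_2<0<\gamma^\top x_2$.

Put $k_i=\|x_i\|^2/2$ and $\Gamma_i=\|\gamma_{\{i\}}\|=k_i\cos\omega$. The sine rule gives
$$\Gamma_1:\Gamma_2:\Gamma=\sin(\omega+\varphi):\sin(\omega-\varphi):\sin2\omega,$$
so $\Gamma':=\max\{\Gamma,\Gamma_2\}<\Gamma_1$. We have $g_j=\sum_i\varsigma_{ij}D_i\bar x_i$, where $D_i=k_i(\cos\omega-h_\theta(\bar x_i))$.

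Let $J_1$ consist of the positive neurons with $z_j^\top x_1>0>z_j^\top x_2$, and $J_2$ of the positive neurons with $z_j^\top x_2>0$. Each neuron belongs to each of these sets with probability at least $1/8$. So with the stated probability, both sets are non-empty and no $z_j$ is orthogonal to an input. The remaining positive neurons are then strictly inactive and never move. Fix such an initialisation.

**Claim 17.** *Let $J$ be a non-empty set of positive neurons with $w_j^\top x_i>0>w_j^\top x_{3-i}$ at time $t_0$. Let $F=\sum_{j\in J}a_jw_j^\top\bar x_i$, and suppose that $F^{t_0}<\cos\omega-\varepsilon$. For as long as the other neurons contribute at most $\varepsilon$ in absolute value to $h_\theta(\bar x_i)$, each $w_j$ with $j\in J$ keeps its activation pattern and moves parallel to $x_i$. Moreover,*
$$-2k_i\varepsilon\le D_i\le\min\Bigl\{\Gamma_i+k_i\varepsilon,\ \ 2k_i\varepsilon+\frac{k_i}{F^{t_0}}e^{-2(\Gamma_i-k_i\varepsilon)(t-t_0)}\Bigr\}.$$

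*Proof.* While the patterns persist, $\dot w_j=\|w_j\|D_i\bar x_i$. So each $w_j$ is a function of $R=\int_{t_0}^tD_i$ that advances along $x_i$ as $R$ increases. Also
$$dF/dR=\sum_{j\in J}\bigl(a_j^2+(w_j^\top\bar x_i)^2\bigr)\ge2F .$$
We have $D_i>0$ when $F<\cos\omega-\varepsilon$, so $R\ge0$. Since $x_1^\top x_2<0$, the patterns do persist. We have $D_i<0$ when $F>\cos\omega+\varepsilon$, so $0<F\le\cos\omega+\varepsilon$. This gives the first two bounds on $D_i$.

Finally, $\dot F\ge2k_iF(\cos\omega-\varepsilon-F)$ when $F\le\cos\omega-\varepsilon$. Comparison with the logistic equation gives the last bound. ∎

*Fitting the first input.* Let $\varepsilon=\lambda^{1-\Gamma'/\Gamma_1}$ and $\ell=\ln(1/\lambda)$. Let $t_2$ be the first time at which the mass outside $J_1$ reaches $\varepsilon$. Until then, the claim applies to $J_1$, and $D_2=\Gamma_2+O(\varepsilon)$.

For a neuron that is active on $x_2$, the vector $g_j$ is thus within $O(\varepsilon)$ of the segment from $\gamma_{\{2\}}$ to $\gamma$. All points of this segment have positive inner product with $x_2$ and norm at most $\Gamma'$. So the neurons in $J_2$ stay active on $x_2$, and grow at logarithmic rate at most $\Gamma'+O(\varepsilon)$. Since $D_1,D_2\ge-O(\varepsilon)$, the rate is at most $O(\varepsilon)$ for negative neurons, and at least $-O(\varepsilon)$ for positive ones. It follows that
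$$t_2\ge(1-o(1))\,\frac\ell2\Bigl(\frac1{\Gamma'}+\frac1{\Gamma_1}\Bigr).$$

Let $t_1=\mu\ell$, where $\mu$ is a constant strictly between $1/\Gamma_1$ and $\frac12(1/\Gamma'+1/\Gamma_1)$. For $J_1$, the initial value $F^0$ is a constant times $\lambda^2$, so the claim gives $D_1=o(1)$ on $[t_1,t_2]$. There $g_j=\gamma_{\{2\}}+o(1)$ for $j\in J_2$. The angle $\chi_j=\angle(w_j,x_2)<\pi/2$ therefore satisfies
$$\dot\chi_j\le-\Gamma_2\chi_j/2+o(1).$$
After a bounded time these neurons grow at rate at least $\Gamma_2/2$, so $t_2=O(\ell)$. Since $t_2-t_1\to\infty$, we have $\chi_j=o(1)$ at $t_2$. In particular, the neurons in $J_2$ are then strictly inactive on $x_1$. The mass outside $J_1\cup J_2$ is still $O(\lambda^2)$, so $J_2$ has mass $(1-o(1))\varepsilon$.

*Fitting the second input.* After $t_2$, the claim continues to apply to $J_1$, and also applies to $J_2$ with $t_0=t_2$, for as long as the negative neurons have mass at most $\varepsilon$. Their growth rate remains at most $O(\varepsilon)$. So their mass stays $O(\lambda^2)=o(\varepsilon)$ until $t_3=t_2+\ell/\Gamma_2$.

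At $t_3$, the claim gives $D_1,D_2=o(1)$, so the loss is $o(1)$. The components of the neurons in $J_i$ orthogonal to $x_i$ are $o(1)$, so each $J_i$ has mass $\cos\omega+o(1)$. By Lemma 2, the flow converges to a point of zero loss within $o(1)$ of $\theta^{t_3}$.

Every limit point as $\lambda\to0$ therefore has mass $\cos\omega$ along each of $\bar x_1$ and $\bar x_2$, and none elsewhere. Its hidden layer has rank two. Its squared norm is $4\cos\omega>2$, whereas the networks in $\Theta_{v^*}$ have squared norm $2$. ∎

### Proof of Theorem 12, part 2

*The dataset.* Choose $\phi\in(\pi/2-\omega_0,\varphi_0)$, and let
$$v^*=(\cos\phi,0,\sin\phi),\quad x_1=(1,\zeta,0),\quad x_2=(1,2\zeta,0),\quad x_3=\vartheta\,(-\zeta^2,2\zeta,1).$$
All inner products between inputs are positive. As $\zeta,\vartheta\to0^+$, the angles from $v^*$ to $x_1$, $x_2$ and $\gamma$ tend to $\phi$, and the angle to $x_3$ tends to $\pi/2-\phi$. We can thus fix a small $\zeta$ such that, for all small $\vartheta$, the dataset is acute and has $\omega<\omega_0$ and $\varphi<\varphi_0$.

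The constants below depend only on $\phi$ and $\zeta$. We first choose a small $\varepsilon$. We then choose $\vartheta$ small in terms of $\varepsilon$, which fixes the dataset. Finally we fix a width and an initialisation with $\beta>0$, which holds almost surely, and let $\lambda\to0$.

Put $L_*=y_3^2/6$. Since the loss is non-increasing, it suffices to show that eventually $h_\theta(x_3)\le0$ forever. This is clear if $J_+$ is empty, so suppose it is not.

*The curve of the first two inputs.* Let $V_0$ be the plane of $x_1$ and $x_2$, and put
$$H_0=\tfrac13(x_1x_1^\top+x_2x_2^\top),\qquad v_0=(\cos\phi,0,0),\qquad\gamma_0=H_0v_0=\gamma+O(\vartheta^2).$$
Let $u_0$ solve (3) with $H_0$ and $v_0$ in place of $H$ and $v^*$. Lemmas 8 and 16 apply after rescaling the curve and its clock by $\sqrt{\cos\phi}$. So $u_0$ stays within angle $2\zeta$ of $v_0$, and converges to $w_\infty=(\sqrt{\cos\phi},0,0)$. Note that $w_\infty^\top x_3<0$.

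*Alignment.* For small $\lambda$, Lemma 15 applies. After $T_0$, only the neurons in $J_+$ move or affect the outputs, and the others have mass $o(1)$. Let $T$ be the first time at which $J_+$ has mass $\varepsilon^2$.

We have $\gamma^\top\bar x_i\ge\gamma_0^\top\bar x_i\ge c$ for all $i$, so Lemma 13 applies on $[T_0,T]$ with $M\le2\varepsilon^2$. After a time independent of $\lambda$, every $j\in J_+$ has $\xi_j\le C\varepsilon^2$ and $\bar w_j^\top g_j\in[\Gamma/2,2\Gamma]$. Thus $T$ is finite and tends to infinity as $\lambda\to0$. By (1), the pairwise angles in $J_+$ are $o(1)$ at time $T$.

The third coordinate $\chi$ of $\bar w_j$ obeys $\dot\chi=-(\bar w_j^\top g_j)\chi+O(\vartheta^2)$, so it is $O(\vartheta^2)+o(1)$ at time $T$. For $j\in J_+$, put $q_j=a_j^T/\varepsilon$ and $\tilde w_j=w_j/q_j$. All the $\tilde w_j^T$ are then within $O(\vartheta^2)+o(1)$ of a common vector $\hat w^T\in V_0$. This vector is within $C\varepsilon^3$ of $\varepsilon\bar\gamma_0$, and hence within $C\varepsilon^3$ of $u_0(\varepsilon/\|\gamma_0\|)$.

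*Losing the third input.* Let $\hat w$ evolve from time $T$ by $\frac d{dt}\hat w=\|\hat w\|H_0(v_0-\|\hat w\|\hat w)$. By Lemma 16, in the clock $d\tau=\|\hat w\|dt$ it stays within $C\varepsilon^3$ of $u_0$. So $\hat w^\top x_1,\hat w^\top x_2\ge c\varepsilon$ at all times. For some $T'$ that depends on $\varepsilon$ but not on $\vartheta$ or the initialisation, $\|\hat w^{T+T'}-w_\infty\|\le C\varepsilon^3$.

While all the $\tilde w_j$ are active on $x_1$ and $x_2$ and have norm at most $2$,
$$\tfrac d{dt}\tilde w_j=\|\tilde w_j\|\,H_0\Bigl(v_0-\sum_{j'\in J_+}q_{j'}^2\|\tilde w_{j'}\|\tilde w_{j'}\Bigr)+O(\vartheta^2),$$
whatever their activations on $x_3$. Since $\sum q_{j'}^2=1$, the main term is Lipschitz in the maximum norm over neurons, with a constant independent of the width. By Grönwall's inequality, these conditions persist on $[T,T+T']$, and there
$$\max_j\|\tilde w_j-\hat w\|\le e^{CT'}\bigl(O(\vartheta^2)+o(1)\bigr)\le\varepsilon^3 .$$

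*No recovery.* Fix a closed ball $\mathcal B$ around $w_\infty$ on which $w^\top x_1,w^\top x_2>0>w^\top x_3$. It can be chosen independently of $\varepsilon$ and $\vartheta$. While all the $\tilde w_j$ are in $\mathcal B$, we have $h_\theta(x_3)=0$, and
$$L-L_*=\tfrac16(r_1^2+r_2^2),\qquad g_j=\tfrac13(r_1x_1+r_2x_2)\quad(j\in J_+).$$
The vectors $x_1,x_2$ are independent and $J_+$ has mass at least $c$, so $\frac d{dt}(L-L_*)\le-c(L-L_*)$.

At time $T+T'$, each $\tilde w_j$ is within $C\varepsilon^3$ of $w_\infty$, and $L-L_*\le C\varepsilon^6$. Each $\tilde w_j$ therefore travels a further distance of at most $C\varepsilon^3$ and never leaves $\mathcal B$. Hence $h_\theta(x_3)=0$ at all later times. ∎
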